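\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mbX}{\mathbb{X}}
\newcommand{\mbH}{\mathbb{H}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Data-Dependent Dispersions for Differential Privacy:\\
Gaussian Noise Is Optimal Unless the Error Is Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study privacy mechanisms whose noise is shaped by a dispersion that depends on the data, and determine how well the noise can conceal that dispersion. When the dispersion may move a distance $\gamma$ between adjacent databases, Gaussian noise of any size gives $(\ep,\de)$-differential privacy (DP) only if $\de$ is at least a dimension-free quantity $\de_*(\ep,\gamma)$, in the limit of high dimension. We show that $\de_*$ is an exact threshold for all mechanisms. Above it, a Mahalanobis error of $O(\sqrt d)$ is achievable in dimension $d$. Below it, by however little, the optimal error is $e^{\Theta(d)}$. The exponential rate is attained by an explicit non-elliptical noise, which reaches privacy levels that no elliptical noise can. For pure DP we find the opposite: in dimension $d\ge2$ a finite error is possible exactly when $\ep>\gamma\sqrt{d(d-1)}$, and multivariate $t$ noise covers this whole range. Finally, in infinite dimensions no noise that is proportionate to its dispersion can improve on $\de_*$.
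\end{abstract}

\section{Introduction}\label{s:intro}

A multivariate or functional summary is usually much more sensitive in some directions than in others, and a good privacy mechanism shapes its noise accordingly. Often the right shape is not known in advance. It must then be computed from the confidential data, as when a sample mean is perturbed by noise proportional to the sample covariance. The noise now has two things to conceal: the summary and its own dispersion.

The first task gets easier as the noise grows, but the second need not. For instance, $N(0,\sigma^2\Sigma)$ and $N(0,\sigma^2\Sigma')$ are equally distinguishable for every $\sigma$. A remark of \citet{RA} suggests a remedy. In their study of elliptical perturbations with a fixed dispersion, they point out that a scalar change of dispersion, which makes two Gaussian processes orthogonal, can be absorbed by the mixing coefficient of an elliptical process. This leads us to ask:
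\begin{quote}
\emph{Can any noise absorb a change in the shape of its dispersion, and so conceal it better than Gaussian noise does?}
\end{quote}

We consider a summary $T_D\in\RR^d$ together with a dispersion $\Sigma_D$. Between adjacent databases, $T_D$ moves by at most one unit of the Cameron--Martin (Mahalanobis) norm, and $\Sigma_D$ moves by at most $\gamma$ in the affine-invariant metric. A mechanism is any randomized function of $(T_D,\Sigma_D)$, and its error is measured in the norm of $\Sigma_D$.

The answer has two parts. In every finite dimension there is a noise that absorbs changes of shape: it achieves $(\ep,\de)$-DP for any prescribed $\ep,\de,\gamma>0$. It is built on the Cholesky factor of $\Sigma_D$, it cannot be replaced by an elliptical noise, and its error is $e^{O(d)}$. Our main result is that this price is unavoidable. \emph{A mechanism with error $e^{o(d)}$ cannot improve on the $\de$ of Gaussian noise by any fixed amount, at any $\ep$.} The optimal error therefore jumps from $O(\sqrt d)$ to $e^{\Theta(d)}$ exactly at the Gaussian privacy curve. The reason is that any noise of subexponential size has a low dimensional image that behaves like a Gaussian scale mixture whose mixing coefficient is observed. This is the phenomenon that \citet{RA} found for elliptical processes, and here it appears with no symmetry assumption.

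{\bf Related Work:}
Noise with a data-dependent \emph{scalar} multiplier is the subject of smooth sensitivity \citep{NRS}. In that setting \citet{BS} use Student's $t$ noise for pure DP, and also noise whose scale is randomized on the logarithmic axis. Our two constructions borrow these ideas.

Noise with a data-dependent \emph{matrix} underlies the covariance-aware mean estimators of \citet{BGSUZ}, \citet{BHS} and \citet{KDH}, and the Gaussian sampling mechanism of \citet{AKTVZ}. These works use Gaussian noise, and in our notation the best of their analyses require $\gamma\lesssim\ep/\log(1/\de)$. We are not aware of an earlier lower bound for arbitrary noise in this step, or of a noise proposed for it that works for every $\gamma$.

The closest optimality results concern a fixed, public dispersion. \citet{DSZ} prove a central limit theorem and an uncertainty principle for a class of additive noises. \citet{WBP} show that, for small enough $\de$ and as $d\to\infty$, Gaussian noise is optimal among additive noises with the same mean squared error. In their problem slightly more noise buys more privacy. Our bound covers non-additive mechanisms and all $\de$, and it survives a subexponential increase of the error. Their reduction to spherical noise is also unavailable here, as Theorems \ref{t:pure} and \ref{t:tri} together show.

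We use instead the Hunt--Stein argument \citep{BM} for the triangular group, whose advantage over the full linear group goes back to the covariance estimator of \citet{JS}. We also use the packing method \citep{HT}, and the principle that random projections are close to Gaussian scale mixtures \citep{Sud,DF}.

{\bf Organization:}
Section \ref{s:setup} sets up the problem. Section \ref{s:noise} gives the exact threshold for pure DP, the limits of elliptical noise, and the triangular noise that overcomes them. In Section \ref{s:finite} we state the main result, Theorem \ref{t:main}, and find the order of the exponent in the high privacy regime. Section \ref{s:infinite} treats locally convex spaces, and Section \ref{s:discussion} lists what remains open. The text contains sketches, and complete proofs are in Section \ref{s:proofs}.

\section{Data-Dependent Dispersions}\label{s:setup}

Let $\Theta_d$ be the set of pairs $\theta=(T,\Sigma)$ with $T\in\RR^d$ and $\Sigma$ a positive definite matrix, and let $\theta_0=(0,I)$. We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and
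\[
\|x\|_\Sigma=|\Sigma^{-1/2}x|,\qquad
\rho(\Sigma,\Sigma')=\tfrac12\big\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\big\|_F .
\]
Multiplying one principal standard deviation by $e^t$ moves the dispersion a distance $|t|$. The Frobenius norm is the natural choice because, by the Feldman--H\'ajek theorem, it governs the equivalence of Gaussian measures.

\begin{definition}\label{d:adj}
Fix $\gamma>0$. Two points of $\Theta_d$ are \emph{adjacent}, written $\theta\sim\theta'$, if $\rho(\Sigma,\Sigma')\le\gamma$, $\|T-T'\|_\Sigma\le1$ and $\|T-T'\|_{\Sigma'}\le1$.
\end{definition}

A sensitivity $\Delta$ other than $1$ is covered by replacing $\Sigma$ with $\Delta^2\Sigma$. For probability measures $P$ and $Q$, or random elements with these laws, set $H_\ep(P,Q)=\sup_E\{P(E)-e^\ep Q(E)\}$. On a Euclidean space this equals the supremum of $\int\varphi\,dP-e^\ep\int\varphi\,dQ$ over continuous $\varphi$ with values in $[0,1]$. Upper bounds on $H_\ep$ therefore pass to weak limits.

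\begin{definition}\label{d:mech}
A \emph{mechanism} is any family $\{P_\theta:\theta\in\Theta_d\}$ of Borel probability measures on $\RR^d$. It is $(\ep,\de)$-DP if $H_\ep(P_\theta,P_{\theta'})\le\de$ whenever $\theta\sim\theta'$. It is \emph{$(R,\beta)$-accurate} if $P_\theta\{y:\|y-T\|_\Sigma>R\}\le\beta$ for all $\theta$. The \emph{optimal error} $R_d=R_d(\ep,\de,\gamma,\beta)$ is the infimum of the $R$ for which some mechanism has both properties.
\end{definition}

These are exactly the procedures that are private for every map $D\mapsto(T_D,\Sigma_D)$ sending adjacent databases to adjacent points. We assume neither additivity nor any symmetry.

An invertible affine map $g(x)=Lx+h$ acts by $g\theta=(LT+h,L\Sigma L^\top)$, and this action preserves adjacency and Mahalanobis distances. Let $\mcG$ be the group of such maps with $L$ lower triangular and positive on the diagonal. By the Cholesky decomposition, each $\theta$ equals $g\theta_0$ for exactly one $g\in\mcG$. The set $\mcS=\{s\in\mcG:s\theta_0\sim\theta_0\}$ is closed under inversion.

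Our benchmark is the amount that Gaussian noise leaks about its dispersion,
\begin{equation}\label{e:star}
\de_*=\de_*(\ep,\gamma)=\sup\big\{H_\ep\big(N(0,I_k),N(0,A)\big):k\ge1,\ \rho(I_k,A)\le\gamma\big\}.
\end{equation}
By rotation and continuity, it is enough to consider diagonal $A$ with $\rho(I_k,A)<\gamma$.

\begin{example}[One Variance]\label{ex:one}
The log-likelihood ratio of $N(0,1)$ to $N(0,e^{-2\gamma})$ at $x$ is at least $\gamma(x^2-1)$. Testing the event on which this bound is at least $2\ep$ gives, for $\ep>0$,
\[
\de_*(\ep,\gamma)\ge(1-e^{-\ep})\,P(\chi^2_1\ge1+2\ep/\gamma)>0 .
\]
\end{example}

\section{Elliptical and Triangular Perturbations}\label{s:noise}

Call a mechanism \emph{elliptical} if each $P_\theta$ is the law of $T+V_\theta\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $V_\theta>0$ is independent of $U$. The law of $V_\theta$ may depend on $\theta$ in any way. Our first result shows that elliptical mechanisms achieve pure DP whenever any mechanism does, and that below this threshold they cannot achieve small $\de$ either.

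\begin{theorem}\label{t:pure}
Let $d\ge2$, $\ep>0$ and $0<\beta<1$.
\begin{enumerate}
\item[(i)] $R_d(\ep,0,\gamma,\beta)<\infty$ if and only if $\ep>\gamma\sqrt{d(d-1)}$. In that case multivariate $t$ noise achieves a finite error.
\item[(ii)] If $\ep<\gamma\sqrt{d(d-1)}$, there is a $\de>0$, depending only on $d,\ep,\gamma$, such that no elliptical mechanism is $(\ep,\de)$-DP.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch.]
For sufficiency we differentiate the $t$ log-density along a geodesic. For necessity we pack long, thin ellipsoids that point away from the origin. For (ii), the direction of an elliptical noise does not depend on $V_\theta$, and it already reveals too much.
\end{proof}

To get past (ii) we give up rotational symmetry. Each coordinate receives its own mixing coefficient, which absorbs changes on the diagonal of the Cholesky factor. The remaining entries add earlier coordinates to later ones, and we hide these by making each coordinate much larger than its predecessors.

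\begin{theorem}\label{t:tri}
Let $0<\ep\le1$, $0<\de<1$ and $\gamma>0$. Let $p$ be the smallest even integer with $p\ge\log(1/\de)$, and set $a=1+88\gamma p/\ep$ and $\sigma=48p/\ep$. Let $\xi_i$ be uniform signs and let $U_i$ have density proportional to $(1-u^2)^{2p}$ on $(-1,1)$, all independent. Define
\[
X_i=\sigma\,\xi_i\exp\{a(3i+U_i)\},\qquad i=1,\dots,d .
\]
If $L_\Sigma$ is the lower Cholesky factor of $\Sigma$, then $\widetilde T=T+L_\Sigma X$ is $(\ep,\de)$-DP, and $\|\widetilde T-T\|_\Sigma\le2\sigma e^{4ad}$ with probability one.
\end{theorem}
\begin{proof}[Proof Sketch.]
Along a path between adjacent points, the score is a sum of martingale differences. Its $p$th moment has a bound free of $d$, which controls the $L^p$ distance between the $p$th roots of the two densities.
\end{proof}

\section{Optimality of Gaussian Perturbations}\label{s:opt}

Theorem \ref{t:tri} shows that Gaussian noise can be beaten. One might hope that a modest gain in privacy could be had for a modest loss of accuracy. We now show that it cannot.

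\subsection{A Sharp Threshold in Finite Dimensions}\label{s:finite}

We need two lemmas. The first reduces an arbitrary mechanism to a single bounded noise vector.

\begin{lemma}\label{l:hs}
Suppose that an $(\ep,\de)$-DP and $(R,\beta)$-accurate mechanism on $\Theta_d$ exists, with $\beta<1$. Then there is a random vector $X\in\RR^d$ with $1+|X|\le(1+R)e^{\sqrt d}$ and
\[
H_\ep(X,sX)\le\frac{\de+e^\ep(\gamma+1)/\sqrt d}{1-\beta}\qquad\text{for all }s\in\mcS .
\]
\end{lemma}

The second does not involve privacy. It says that a vector of subexponential length has long windows over which its energy is spread evenly. We measure energy against a running average of the earlier coordinates. For $0<\kappa\le1/2$, let
\begin{equation}\label{e:z}
z_j(x)=1+\sum_{i<j}\kappa(1-\kappa)^{j-1-i}x_i^2,
\quad\text{so that}\quad z_{j+1}=(1-\kappa)z_j+\kappa(1+x_j^2).
\end{equation}

\begin{lemma}\label{l:flat}
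Along a sequence $d\to\infty$, let $X\in\RR^d$ be random with $|X|\le e^{r_d}$, where $0\le r_d=o(d)$. Take $\kappa=(2r_d+1)/d$ and fix an integer $k\ge1$. Then there are multiples $N=N_d\to\infty$ of $k+1$, random indices $J\le d-N+1$ independent of $X$, and a tight sequence of random variables $V_d\ge0$, such that
\[
\max_{1\le i\le N}\Big|\frac1{Nz_J(X)}\sum_{j=J}^{J+i-1}X_j^2-\frac iN V_d^2\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{theorem}\label{t:main}
Fix $\ep,\gamma>0$, $0<\de<1$ and $0\le\beta<1$.
\begin{enumerate}
\item[(i)] If $\de>(1-\beta)\,\de_*(\ep,\gamma)$, then $R_d=O(\sqrt d)$.
\item[(ii)] If $\de<(1-\beta)\,\de_*(\ep,\gamma)$, there are $c_1,c_2>0$ such that $e^{c_1d}\le R_d\le e^{c_2d}$ for all large $d$.
\end{enumerate}
The same holds if the trace norm replaces the Frobenius norm in $\rho$, both in Definition \ref{d:adj} and in \eqref{e:star}.
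\end{theorem}
\begin{proof}[Proof Sketch.]
The upper bounds come from Gaussian noise and Theorem \ref{t:tri}. The factor $1-\beta$ appears because a mechanism may ignore its input with probability $\beta$.

For the lower bound, we stretch the noise along $k$ random directions inside the window of Lemma \ref{l:flat}. Its projections on these directions converge to $VZ$ before the stretch and to $VA^{1/2}Z$ after it, where $Z\sim N(0,I_k)$ and $V$ can be read from the output. When $V>0$, we divide by $V$ and face the Gaussian testing problem in \eqref{e:star}. When $V=0$, the noise in the window is negligible, and an arbitrarily small additional shear and shift is detected with certainty.
\end{proof}

\begin{example}[Covariance-Aware Mean Estimation]
From $n$ observations, \citet{BHS} compute a mean and a covariance whose stability, in trace norm, is $\gamma=O(d/n)$. They then add Gaussian noise. The condition $\gamma\lesssim\ep/\log(1/\de)$ for this step is one source of the term $d\log(1/\de)/\ep$ in their sample size. Suppose $\ep\le1$, $\beta\le1/2$, and $\de\le\ep^2$ is small. By Example \ref{ex:one} and Theorem \ref{t:main}, any replacement for this step that relies only on the stability guarantee, and has error $e^{o(d)}$, also needs $\gamma=O(\ep/\log(1/\de))$.
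\end{example}

In the high privacy regime, the noise of Theorem \ref{t:tri} also has the right exponent up to a universal constant.

\begin{theorem}\label{t:rate}
There are universal constants $c_1,c_2,\de_0>0$ such that, if $0<\ep\le1$, $0<\de\le\min(\ep^2,\de_0)$, $\gamma\ge24\ep$ and $\beta\le1/2$, then for all large $d$,
\[
c_1\,\frac{d\gamma\log(1/\de)}{\ep}\le\log R_d\le c_2\,\frac{d\gamma\log(1/\de)}{\ep}.
\]
\end{theorem}
\begin{proof}[Proof Sketch.]
A shear of size $t$ is only $O(1+\log(t)/\gamma)$ steps from the identity. Group privacy then forces each coordinate, with constant probability, to be far larger than the running average \eqref{e:z}.
\end{proof}

\subsection{Infinite Dimensional Spaces}\label{s:infinite}

Let $\mbX$ be a locally convex space, and let $C$ be the covariance of a centered Radon Gaussian measure on $\mbX$. Assume that $C$ has infinite rank, and let $\mbH$ be its Cameron--Martin space. Each $g\in\mbX^*$ gives an element $C(g)\in\mbH$ with $g(h)=\ip{C(g)}{h}_\mbH$ for $h\in\mbH$.

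Let $\Theta_\infty$ consist of the pairs $(T,\Sigma)$, where $T\in\mbH$ and $\Sigma$ is a positive invertible operator on $\mbH$ with $\Sigma-I$ Hilbert--Schmidt. The corresponding dispersion is $C_\Sigma(g,g)=\ip{\Sigma C(g)}{C(g)}_\mbH$. These are precisely the covariances of the centered Gaussian measures equivalent to the original one \citep[Chapter 6]{Bog}. Adjacency and DP are defined as before, with outputs in $\mbX$.

The Cameron--Martin norm of a Gaussian noise is now infinite, so we measure accuracy one functional at a time. Call a mechanism with output $\widetilde T$ \emph{proportionate} if the variables $g(\widetilde T-T)$, over all $\theta\in\Theta_\infty$ and all $g\in\mbX^*$ with $C_\Sigma(g,g)=1$, form a tight family. Elliptical processes with a fixed mixing distribution are proportionate. So is any noise whose second moments are bounded by a fixed multiple of $C_\Sigma$.

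\begin{theorem}\label{t:inf}
Let $\ep,\gamma>0$. A proportionate $(\ep,\de)$-DP mechanism on $\Theta_\infty$ exists if $\de>\de_*(\ep,\gamma)$, in which case Gaussian noise suffices. None exists if $\de<\de_*(\ep,\gamma)$.
\end{theorem}

In contrast, Theorem \ref{t:tri} gives a proportionate mechanism for every $\de>0$ in each finite dimension.

\section{Discussion}\label{s:discussion}

We have determined when noise can conceal a data-dependent dispersion better than Gaussian noise does. In a fixed dimension it always can, although for small $\ep$ and $\de$ it cannot be elliptical. In high dimensions any fixed improvement costs an exponential factor in accuracy, and in infinite dimensions no proportionate noise improves at all. A method that needs better privacy must therefore make its dispersion more stable, or use more about the data than stability.

Our lower bounds concern mechanisms that work on all of $\Theta_d$, and they are not lower bounds for a particular estimation problem. We have not settled the boundary case $\de=(1-\beta)\de_*$. The proof of Theorem \ref{t:main} uses compactness, so it does not say how large $d$ must be, and the order of the exponent outside the range of Theorem \ref{t:rate} remains open.

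\section{Proofs}\label{s:proofs}

We use two standard facts. First, the geodesic $\Sigma_t=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^t\Sigma^{1/2}$ satisfies $\rho(\Sigma_t,\Sigma_{t'})=|t-t'|\rho(\Sigma,\Sigma')$. Thus $(T,\Sigma)$ and $(T,\Sigma')$ are joined by $\lceil\rho(\Sigma,\Sigma')/\gamma\rceil$ adjacent steps. Second, if $S=\sum_i\pm c_i$ with independent uniform signs, then $\E S^4\le3(\E S^2)^2$, and the Paley--Zygmund inequality gives
\begin{equation}\label{e:pz}
P\big(S^2\ge\tfrac12\textstyle\sum_ic_i^2\big)\ge\tfrac1{12}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:pure}.]
\emph{Sufficiency in (i).} For $\nu,\sigma>0$, use the density
\[
f_\theta(y)\propto(\det\Sigma)^{-1/2}\big(1+\|y-T\|^2_\Sigma/\sigma^2\big)^{-(d+\nu)/2}.
\]
By affine invariance we may take $\theta=\theta_0$ and $\Sigma'=e^{2M}$, with $M$ symmetric and $\|M\|_F\le\gamma$. With $x=e^{-tM}y/\sigma$,
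\[
\frac{\partial}{\partial t}\log f_{(0,e^{2tM})}(y)=-\tr M+(d+\nu)\frac{x^\top Mx}{1+|x|^2}=\tr\{M(\tau uu^\top-I)\}
\]
for some unit vector $u$ and $0\le\tau<d+\nu$. Here $\|\tau uu^\top-I\|_F^2=(\tau-1)^2+d-1$. Also, $x\mapsto\log(1+|x|^2)$ is $1$-Lipschitz. Changing first the dispersion and then the center, and using $d\ge2$, we get
\[
|\log f_\theta-\log f_{\theta'}|\le\gamma\sqrt{(d+\nu-1)^2+d-1}+\frac{d+\nu}{2\sigma}.
\]
If $\ep>\gamma\sqrt{d(d-1)}$, this is at most $\ep$ for small $\nu$ and large $\sigma$. The law of the error does not depend on $\theta$, so $R_d<\infty$.

\emph{Necessity in (i).} Suppose that $\ep\le\gamma\sqrt{d(d-1)}$ and that $\{P_\theta\}$ is $(\ep,0)$-DP and $(R,\beta)$-accurate, with $R\ge1$. For $t>0$ and a unit vector $u$, let $\Sigma_{t,u}$ have standard deviation $e^{(d-1)t}$ along $u$ and $e^{-t}$ in the orthogonal directions. Let $T_{t,u}=2Re^{(d-1)t}u$.

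Since $\rho(I,\Sigma_{t,u})=t\sqrt{d(d-1)}$, the point $(T_{t,u},\Sigma_{t,u})$ is at most $t\sqrt{d(d-1)}/\gamma+2R+2$ steps from $\theta_0$. By group privacy, the ellipsoid $E_{t,u}=\{y:\|y-T_{t,u}\|_{\Sigma_{t,u}}\le R\}$ has
\[
P_{\theta_0}(E_{t,u})\ge(1-\beta)e^{-\ep(2R+2)}e^{-d(d-1)t}.
\]
Each $y\in E_{t,u}$ has $\ip yu\ge Re^{(d-1)t}$ and makes an angle of at most $e^{-dt}$ with $u$. For large $t$ there are at least $c_de^{d(d-1)t}$ unit vectors with pairwise angles above $2e^{-dt}$, and their ellipsoids are disjoint. So $P_{\theta_0}\{|y|\ge Re^{(d-1)t}\}$ stays bounded away from zero as $t\to\infty$, which is impossible.

\emph{Part (ii).} When $T=0$, the direction $v$ of the output has density $(\det\Sigma)^{-1/2}\|v\|_\Sigma^{-d}$ with respect to the uniform law \citep{Tyl}. For $\Sigma=I$ it equals $1$. For the adjacent dispersion $\Sigma_{t,u}$ with $t=\gamma/\sqrt{d(d-1)}$, it equals $\exp\{\gamma\sqrt{d(d-1)}\}>e^\ep$ at $v=u$. By continuity, $H_\ep$ between the two laws of the direction is positive, and it does not depend on the mechanism.
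\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tri}.]
The error equals $|X|$, and its bound follows from $|X_i|\le\sigma e^{a(3i+1)}$ and $a\ge1$. Below, $Z$ is standard normal and $\|\cdot\|_q$ is the $L^q$ norm.

\emph{Moments.} The logarithmic derivative of the density of $U_i$ is $\lambda(u)=-4pu/(1-u^2)$. For $2\le2l\le p$, in terms of the beta function,
\[
\E\lambda(U_i)^{2l}=(4p)^{2l}\frac{\mathrm B(l+\frac12,2p-2l+1)}{\mathrm B(\frac12,2p+1)}
\le(4p)^{2l}\,\frac{(2l-1)!!}{2^l}\,\frac{(2p+\frac12)^l}{p^{2l}}\le(18p)^l\E Z^{2l}.
\]
Hence $\|\lambda(U_i)\|_{2l}\le5\sqrt p\,\|Z\|_{2l}$ and $\|\lambda(U_i)/a-1\|_{2l}\le6\sqrt p\,\|Z\|_{2l}$.

Suppose that $D_1,D_2,\dots$ are adapted and conditionally symmetric, and that $\E[D_i^{2l}\mid\text{past}]\le b_i^{2l}\E Z^{2l}$ for $2l\le p$, with constants $b_i$. Then
\begin{equation}\label{e:mart}
\Big\|\sum_iD_i\Big\|_p\le\|Z\|_p\Big(\sum_ib_i^2\Big)^{1/2}\le\sqrt p\,\Big(\sum_ib_i^2\Big)^{1/2}.
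\end{equation}
Indeed, in the binomial expansion of an even power of a partial sum, the odd powers of the last term have mean zero. By induction, the even moments up to order $p$ are at most those of a sum of independent $N(0,b_i^2)$ variables.

\emph{The score.} Let $f$ be the density of $X$. The function $f^{1/p}$ is $C^1$ with compact support, and $X_i\,\partial_i\log f(X)=\lambda(U_i)/a-1$. Join $\theta$ to an adjacent $\theta'$ by two legs of unit duration: first the geodesic from $\Sigma$ to $\Sigma'$, then the segment from $T$ to $T'$.

Let $L_t$ be the Cholesky factor along this path, so the output density is $f_t(y)=f(L_t^{-1}(y-T_t))/\det L_t$. Put $M=L_t^{-1}\dot L_t$, which is lower triangular, and $h=L_t^{-1}\dot T_t$. At $y=T_t+L_tX$ we have $\partial_t\log f_t=-S$, where
\begin{align*}
S&=\tr M+\ip{\nabla\log f(X)}{MX+h}\\
&=\sum_iM_{ii}\frac{\lambda(U_i)}a+\sum_i\Big(\frac{\lambda(U_i)}a-1\Big)\frac{h_i+\sum_{j<i}M_{ij}X_j}{X_i}.
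\end{align*}
The terms of the first sum are independent and symmetric. Those of the second are conditionally symmetric because of the sign $\xi_i$.

On the first leg $h=0$ and $\|M+M^\top\|_F=\|L_t^{-1}\dot\Sigma_tL_t^{-\top}\|_F\le2\gamma$. Thus $\sum_iM_{ii}^2\le\gamma^2$ and $\sum_{i}\sum_{j<i}M_{ij}^2\le2\gamma^2$. For $j<i$ we have $|X_j/X_i|\le e^{-a(i-j)}$, so
\[
\sum_{j<i}(X_j/X_i)^2\le\frac1{e^{2a}-1}\le\frac1{2a^2}.
\]
Cauchy--Schwarz and \eqref{e:mart} now give $\|S\|_p\le5p\gamma/a+6p\gamma/a$. On the second leg $M=0$, $|h|\le1$ and $|X_i|\ge\sigma$, so $\|S\|_p\le6p/\sigma$.

\emph{Privacy.} The norm of $\partial_tf_t^{1/p}$ in $L^p(dy)$ is $\|S\|_p/p$. Integrating along the path,
\[
\|f_\theta^{1/p}-f_{\theta'}^{1/p}\|_{L^p(dy)}\le\frac{11\gamma}a+\frac6\sigma\le\frac\ep{4p}.
\]
On $E=\{f_\theta>e^\ep f_{\theta'}\}$ we have $f_\theta^{1/p}-f_{\theta'}^{1/p}\ge(1-e^{-\ep/p})f_\theta^{1/p}\ge\frac{3\ep}{4p}f_\theta^{1/p}$. Therefore $H_\ep(P_\theta,P_{\theta'})\le P_\theta(E)\le3^{-p}\le\de$.
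\end{proof}

\begin{proof}[Proof of Lemma \ref{l:hs}.]
The group $\mcG$ is solvable, hence amenable as a discrete group. That is, there is a positive linear functional $\mathfrak m$ on all bounded functions on $\mcG$, with $\mathfrak m(1)=1$, that is invariant under right translations. For continuous, compactly supported $\varphi$, set
\[
F_\varphi(g)=\int\varphi(g^{-1}y)\,P_{g\theta_0}(dy),\qquad \mu(\varphi)=\mathfrak m(F_\varphi).
\]
By the Riesz representation theorem, $\mu$ is a measure of mass at most one. If $g\theta_0=(T,\Sigma)$ then $|g^{-1}y|=\|y-T\|_\Sigma$, so accuracy gives $\mu\{|x|\le R\}\ge1-\beta$.

Let $s\in\mcS$ and $0\le\varphi\le1$. Since $g\theta_0\sim gs\theta_0$, we have $F_\varphi(g)\le e^\ep F_{\varphi\circ s}(gs)+\de$. Applying $\mathfrak m$ gives $\mu(\varphi)\le e^\ep\mu(\varphi\circ s)+\de$.

Next we cut off $\mu$ slowly. Let
\[
\chi(x)=\min\Big\{1,\Big(1-\frac1{\sqrt d}\log\frac{1+|x|}{1+R}\Big)_+\Big\}.
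\]
Each $s\in\mcS$ satisfies $1+|sx|\le2e^\gamma(1+|x|)$, and so does $s^{-1}$. Hence $|\chi\circ s-\chi|\le(\gamma+1)/\sqrt d$. For continuous $\varphi$ with values in $[0,1]$, the previous inequality applied to $\chi\varphi$ yields
\[
\mu(\chi\varphi)\le e^\ep\mu\big(\chi\cdot(\varphi\circ s)\big)+\de+e^\ep(\gamma+1)/\sqrt d .
\]
Let $X$ have law $\chi\,d\mu/\mu(\chi)$, and note that $\mu(\chi)\ge1-\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:flat}.]
We have $1/d\le\kappa\to0$. Write $z_j=z_j(X)$, and set
\[
y_j=(1+X_j^2)/z_j,\qquad \bar y_j=\min(y_j,1/\kappa),\qquad f_j=\min(X_j^2/z_j,1/\kappa)\le\bar y_j .
\]
By \eqref{e:z}, $z_{j+1}/z_j=1-\kappa+\kappa y_j\ge(1-\kappa)(1+\kappa y_j)$. Also $z_1=1$ and $z_{d+1}\le1+e^{2r_d}\le e^{\kappa d}$. Taking logarithms gives $\sum_j\log(1+\kappa y_j)\le3\kappa d$. As $\log(1+t)\ge\frac12\min(t,1)$, we obtain
\begin{equation}\label{e:mean}
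\sum_{j\le d}\bar y_j\le6d .
\end{equation}

We choose the window length by an energy increment argument, as in regularity lemmas. Take integers $b,q\to\infty$, with $b$ a multiple of $k+1$, so slowly that $\kappa b^{2q}\to0$. Let $d'$ be the largest multiple of $b^{2q}$ not exceeding $d$. Then $d'\ge d/2$ for large $d$. For $t\le2q$, split $\{1,\dots,d'\}$ into consecutive intervals of length $b^t$, pick one interval $I$ uniformly and independently of $X$, and put
\[
\Phi_t=\E\Big[\Big(\frac1{|I|}\sum_{j\in I}f_j\Big)^{1/2}\Big].
\]
By concavity and \eqref{e:mean}, $0\le\Phi_q\le\dots\le\Phi_{2q}\le\sqrt{12}$. So some $t$ with $q\le t<2q$ has $\Phi_{t+1}-\Phi_t\le4/q$. Let $N=b^{t+1}$, let $I$ be the random interval of length $N$, and let $J$ be its first index.

Let $F_1,\dots,F_b$ be the averages of $f_j$ over the $b$ consecutive equal parts of $I$. Put $V_d=b^{-1}\sum_l\sqrt{F_l}$ and $W_d=(b^{-1}\sum_lF_l)^{1/2}\ge V_d$. Then $\E W_d^2\le12$, which gives tightness, and $\E(W_d-V_d)=\Phi_{t+1}-\Phi_t\to0$. By Cauchy--Schwarz,
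\[
\frac1b\sum_l|F_l-V_d^2|\le2W_d\,(W_d^2-V_d^2)^{1/2}\longrightarrow0\quad\text{in probability.}
\]
Thus $N^{-1}\sum_{j=J}^{J+i-1}f_j-iV_d^2/N\to0$ in probability, uniformly over multiples $i$ of $N/b$. By monotonicity and $V_d^2/b\to0$, the convergence is uniform over all $i\le N$.

It remains to replace $f_j$ by $X_j^2/z_J$. By \eqref{e:mean}, $\Lambda=\kappa\sum_{j\in I}\bar y_j$ has mean at most $12\kappa N\to0$. When $\Lambda<1$, no truncation occurs in $I$. On that event, for $j\in I$ we have $f_j=X_j^2/z_j$ and $(1-\kappa)^N\le z_j/z_J\le e^\Lambda$. Both bounds tend to $1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}.]
The argument applies to the Frobenius and trace norms alike.

\emph{Upper bounds.} For the mechanism $N(T,\sigma^2\Sigma)$, changing the center costs at most $1/\sigma$ in total variation. By affine invariance it is therefore $(\ep,\de_*+1/\sigma)$-DP. Replace the noise by zero when its $\Sigma$-norm exceeds $\sigma^2\sqrt d$. This has probability at most $\sigma^{-2}$, so it adds at most $(1+e^\ep)\sigma^{-2}$ to $\de$. Finally, output $0$ instead with probability $\beta$, which multiplies the bound on $\de$ by $1-\beta$. A large $\sigma$, not depending on $d$, proves (i). The upper bound in (ii) is Theorem \ref{t:tri} with $\min(\ep,1)$ in place of $\ep$, since points adjacent in trace norm are adjacent in Frobenius norm.

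\emph{Setup for the lower bound.} If no $c_1>0$ works, then $R_d\le e^{o(d)}$ along a subsequence. Along it, Lemma \ref{l:hs} gives vectors $X$ with $|X|\le e^{o(d)}$ and
\begin{equation}\label{e:priv}
\sup_{s\in\mcS}H_\ep(X,sX)\le\frac\de{1-\beta}+o(1).
\end{equation}
Fix $A=\mathrm{diag}(\alpha_1,\dots,\alpha_k)$ with $\rho(I_k,A)<\gamma$. We will show that
\begin{equation}\label{e:goal}
H_\ep\big(N(0,I_k),N(0,A)\big)\le\de/(1-\beta).
\end{equation}
Taking the supremum over $A$ then contradicts the hypothesis of (ii).

Take $\kappa,N,J,V_d$ from Lemma \ref{l:flat}. Split the window $\{J,\dots,J+N-1\}$ into consecutive blocks $\mathcal I_0,\dots,\mathcal I_k$ of length $m=N/(k+1)$. Let $\xi_1,\dots,\xi_d$ be uniform signs and $G_1,\dots,G_d$ standard normals, independent of each other and of $(X,J)$. Let $u_c$ be the unit vector with entries $\xi_j/\sqrt m$ on $\mathcal I_c$ and zero elsewhere. Let $w_i=\{\kappa(1-\kappa)^{J-1-i}\}^{1/2}G_i$ for $i<J$, and $w_i=0$ otherwise. Given $J$, the variable $|w|^2$ has mean at most $1$ and variance at most $2\kappa$, so $P(|w|>2)\to0$.

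\emph{A random neighbor.} Let $K^{(c)}$ be the Cholesky factor of the $m\times m$ matrix $I+(\alpha_c-1)\mathbf1\mathbf1^\top/m$, whose eigenvalues are $\alpha_c,1,\dots,1$. Put $m_j=m+(\alpha_c-1)j>0$. After $j$ elimination steps the Schur complement is $I+(\alpha_c-1)\mathbf1\mathbf1^\top/m_j$. Hence
\[
K^{(c)}_{jj}=\sqrt{m_j/m_{j-1}},\qquad K^{(c)}_{ij}=\frac{\alpha_c-1}{\sqrt{m_jm_{j-1}}}\quad(i>j).
\]
The $j$th column sum is therefore, uniformly in $j$,
\begin{equation}\label{e:col}
\frac{m\alpha_c}{\sqrt{m_jm_{j-1}}}=\phi_c(j/m)+O(1/m),\quad\text{where}\quad
\phi_c(\tau)=\frac{\alpha_c}{1+(\alpha_c-1)\tau},\quad\int_0^1\phi_c^2=\alpha_c .
\end{equation}

Let $L$ act on the block $\mathcal I_c$, for $1\le c\le k$, as $\Xi_cK^{(c)}\Xi_c$, where $\Xi_c$ is the diagonal matrix of the signs in that block. Let it act as the identity on all other coordinates. Then $L$ is lower triangular with positive diagonal, and $\rho(I,LL^\top)=\rho(I_k,A)$. Define
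\[
s(x)=Lx+\eta\,(1+\ip wx)\,u_0,\qquad \eta=\tfrac14e^{-\gamma}\min\{1,\gamma-\rho(I_k,A)\}.
\]
Since $w$ is supported before $J$, we have $s\in\mcG$.

We claim that $s\in\mcS$ when $|w|\le2$. The linear part $L'$ of $s$ differs from $L$ by at most $2\eta$ in trace norm. By the inequality of \citet{Mir}, the ordered singular values of $L$ and $L'$ then differ by at most $2\eta$ in $\ell^1$. Those of $L$ are at least $e^{-\gamma}$, so those of $L'$ are at least $e^{-\gamma}/2$. Their logarithms thus differ by at most $4e^\gamma\eta$ in $\ell^1$, and $\rho(I,L'L'^\top)\le\gamma$. The translation $\eta u_0$ has norm at most $2e^\gamma\eta\le1$ for both dispersions, which proves the claim.

\emph{A statistic.} Define $\Psi:\RR^d\to\RR^{k+3}$ by
\[
\Psi(x)=z_J(x)^{-1/2}\Big(\frac{|x_{\mathcal I_0}|}{\sqrt m},\ \eta(1+\ip wx),\ \ip{u_0}x,\ \ip{u_1}x,\dots,\ip{u_k}x\Big).
\]
The pair $(s,\Psi)$ is independent of $X$. Conditioning on it and using \eqref{e:priv},
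\begin{equation}\label{e:psi}
H_\ep\big(\Psi(X),\Psi(sX)\big)\le\frac\de{1-\beta}+o(1).
\end{equation}

\emph{Its limit.} The map $s$ fixes the coordinates before $J$, so it changes neither $z_J$ nor the second entry of $\Psi$. Call that entry $B_d$, and put $\zeta_d=z_J(X)^{-1/2}\in[0,1]$. Given $(X,J)$, the law of $B_d$ is $N(\eta\zeta_d,\eta^2(1-\zeta_d^2))$. Pass to a subsequence on which $(V_d,\zeta_d,B_d)$ converges in law to $(V,\zeta,B)$. Given $\zeta$, the law of $B$ is $N(\eta\zeta,\eta^2(1-\zeta^2))$. For no $\zeta\in[0,1]$ does this have an atom at zero, so $B\ne0$ almost surely.

By Lemma \ref{l:flat}, the first entry of $\Psi(X)$ is $V_d+o_P(1)$. The map $s$ changes it by at most $|B_d|/\sqrt m$, and it adds exactly $B_d$ to the third entry. Apart from that added term, each of the last $k+1$ entries of $\Psi(X)$ and of $\Psi(sX)$ has the form
\[
\sum_{j=1}^m\xi_{(j)}t_j,\qquad t_j=\frac{\{\phi(j/m)+O(1/m)\}\,X_{(j)}}{\sqrt{m\,z_J(X)}},
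\]
where $(j)$ is the $j$th index of the relevant block. By \eqref{e:col}, $\phi=\phi_c$ for the block $\mathcal I_c$ of $\Psi(sX)$ when $c\ge1$. In all other cases $\phi=1$.

Lemma \ref{l:flat} gives $\max_j|t_j|\to0$ in probability. Approximating $\phi^2$ uniformly by step functions, it also gives $\sum_jt_j^2-V_d^2\int_0^1\phi^2\to0$ in probability. So the characteristic function of the sum, given $(X,J,w)$, is
\[
\prod_j\cos(\omega t_j)=\exp\Big(-\tfrac12\omega^2V_d^2\int_0^1\phi^2\Big)+o_P(1),\qquad\omega\in\RR .
\]
Different blocks use independent signs. Therefore, in law,
\[
\Psi(X)\to(V,\,B,\,VZ_0,\,VZ),\qquad\Psi(sX)\to(V,\,B,\,VZ_0+B,\,VA^{1/2}Z),
\]
where $(Z_0,Z)\sim N(0,I_{k+1})$ is independent of $(V,B)$. By \eqref{e:psi}, $H_\ep$ between these limits is at most $\de/(1-\beta)$.

\emph{The test.} Let $\pi=P(V=0)$. For a Borel set $E\subset\RR^k$, consider the set of points $(v,b,y_0,y)$ such that either $v>0$ and $y/v\in E$, or $v=y_0=0$. Its probability under the first limit is $\pi+(1-\pi)P(Z\in E)$. Under the second it is $(1-\pi)P(A^{1/2}Z\in E)$, because $B\ne0$. Optimizing over $E$,
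\[
\frac\de{1-\beta}\ge\pi+(1-\pi)H_\ep(Z,A^{1/2}Z)\ge H_\ep(Z,A^{1/2}Z).
\]
This is \eqref{e:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}.]
The upper bound follows from Theorem \ref{t:tri}. For the lower bound, apply Lemma \ref{l:hs} with $R=R_d+1$. For large $d$ we have $H_\ep(X,sX)\le3\de$ for all $s\in\mcS$. Suppose that $s\in\mcG$ and that $s\theta_0$ is at most $n$ steps from $\theta_0$. Write the intermediate points as $g_i\theta_0$ with $g_i\in\mcG$. Then $g_i^{-1}g_{i+1}\in\mcS$, so $H_\ep(g_iX,g_{i+1}X)\le3\de$, and
\begin{equation}\label{e:group}
P(X\in E)\le e^{n\ep}\{P(sX\in E)+3\de/\ep\}\qquad\text{for all Borel }E.
\end{equation}

Let $K=\lfloor\de^{-\gamma/(48\ep)}\rfloor$. For small $\de_0$ we have $K\ge\frac12\de^{-1/2}\ge3$. Fix $j$ and a vector $w$ supported before $j$ with $|w|\le1$. Put $B(x)=1+\ip wx$ and $s_t(x)=x+tB(x)e_j$, where $e_j$ is the $j$th basis vector and $0<t\le2K^2$.

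To go from $\theta_0$ to $s_t\theta_0$, stretch the $j$th axis by $1+t$, move the center to $te_j$ in one step, and undo the stretch. Then move the dispersion to that of $s_t\theta_0$. The matrix $I+te_jw^\top$ has at most two singular values other than $1$, both in $[(1+t)^{-1},1+t]$, so this last move has length at most $\sqrt2\log(1+t)$. In total,
\[
n\le4\log(1+t)/\gamma+4\le12\log(K)/\gamma+4,\qquad\text{so}\qquad e^{n\ep}\le e^4\de^{-1/4}.
\]

Let $E=\{x:|x_j|<K|B(x)|\}$. The sets $s_t^{-1}E=\{x:|x_j+tB(x)|<K|B(x)|\}$ are disjoint for $t=2K,4K,\dots,2K^2$. One of them therefore has probability at most $1/K\le2\sqrt\de$. By \eqref{e:group} and $\de\le\ep^2$, we get $P(X\in E)\le5e^4\de^{1/4}\le1/24$ for small $\de_0$.

Now take $w_i=\pm2^{-(j-i)/2}$ for $i<j$, with uniform signs independent of $X$, and use \eqref{e:z} with $\kappa=1/2$. Giving the constant term of $B$ its own random sign does not change the conditional law of $B(X)^2$. So \eqref{e:pz} gives $P(B(X)^2\ge z_j/2)\ge1/12$, and hence $P(X_j^2\ge K^2z_j/2)\ge1/24$. Since $z_{j+1}/z_j\ge\frac12\max(1,X_j^2/z_j)$ and $z_{d+1}\le(1+|X|)^2$,
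\[
2\log(2+R_d)+2\sqrt d\ \ge\ \E\log z_{d+1}\ \ge\ d\Big\{\frac1{24}\log\frac{K^2}2-\log2\Big\}.
\]
For small $\de_0$, the right side is at least a universal positive constant times $d\gamma\log(1/\de)/\ep$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:inf}.]
Suppose that $\de>\de_*$, and use the Gaussian measure with mean $T$ and covariance $\sigma^2C_\Sigma$. This mechanism is proportionate. For adjacent points, $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ has an orthonormal eigenbasis, with eigenvalues $\alpha_i$ satisfying $\frac14\sum_i\log^2\alpha_i\le\gamma^2$. By the Feldman--H\'ajek theorem, the two centered measures are equivalent, and their likelihood ratio is the $L^1$ limit of the likelihood ratios of the first $k$ coordinates in this basis \citep[Chapter 6]{Bog}. After scaling, these coordinates have laws $N(0,I_k)$ and $N(0,\mathrm{diag}(\alpha_1,\dots,\alpha_k))$. So $H_\ep\le\de_*$ for the centered measures. The change of center adds at most $1/\sigma$, and we take $\sigma$ large.

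Conversely, suppose that a proportionate $(\ep,\de)$-DP mechanism exists with $\de<\de_*$. We may assume $\de>0$. Choose $\beta\in(0,1)$ with $\de<(1-\beta)\de_*$. Choose $K$ such that $P(|g(\widetilde T-T)|>K)\le\beta/12$ whenever $C_\Sigma(g,g)=1$.

For any $d$, take $g_1,\dots,g_d\in\mbX^*$ such that the $h_i=C(g_i)$ are orthonormal in $\mbH$. Map $(T,\Sigma)\in\Theta_d$ to $(\sum_iT_ih_i,\Sigma\oplus I)\in\Theta_\infty$, run the mechanism, and release $Y=(g_i(\widetilde T))_{i\le d}$. This is an $(\ep,\de)$-DP mechanism on $\Theta_d$.

Let $W=\Sigma^{-1/2}(Y-T)$. For a unit vector $u$, the functional $\sum_i(\Sigma^{-1/2}u)_ig_i$ has dispersion $1$, so $P(|\ip uW|>K)\le\beta/12$. Averaging over $u\in\{\pm d^{-1/2}\}^d$ and using \eqref{e:pz} gives $P(|W|>K\sqrt{2d})\le\beta$. Thus $R_d\le K\sqrt{2d}$ for every $d$, contradicting Theorem \ref{t:main}(ii).
\end{proof}

\end{document}
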